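# The Price of the Best Prompt Portfolio in Federated Learning: Minimax Theory and Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt-based federated learning can be viewed as portfolio selection, with learned text features as the assets. The optimal mixture is known in closed form for two assets, but it depends on quantities that no client observes. This paper determines the cost of learning the best mixture of all $K$ clients' features from $n$ samples per client in dimension $d\ge n$. No similarity between clients is assumed, and the weights may be negative, with $\ell_1$-norm at most $\Lambda$. In the Gaussian feature model, the minimax regret of an individual client against the best portfolio in hindsight is, up to absolute constants,

$$\min\Big\{1,\ \frac Kn,\ \sqrt{\frac Kd},\ \frac{Kn}d,\ \frac{\Lambda\sqrt{d\,\ell_1}}n,\ \Big(\frac{\Lambda^2\ell_2}{n}\Big)^{1/3}\Big\},$$

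where $\ell_1,\ell_2$ are explicit logarithms. The last term is a cube-root law that requires no lower bound on $n$ in terms of $d$. We attain it by having the server select benchmark portfolios from which a client can price all other portfolios. The bound $(\Lambda^2\log K/n)^{1/3}$ extends to any encoder and local training rule whose outputs have bounded means and sub-Gaussian noise.

## 1 Introduction

Prompt learning adapts a frozen vision-language model by training a short input to its text encoder [2, 3]. In a federation, each client has few labeled examples and would like to use what the others have learned. Pan, Huang and Shi [1] connected this problem to Markowitz's portfolio theory [4]. In their analysis, the task-relevant part of a text feature is income, the task-irrelevant part is risk, and their ratio determines the test error. Their method, PromptFolio, mixes a global and a local text feature, and they compute the optimal mixing coefficient.

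That coefficient depends on unknown signal strengths and on the unknown similarity between clients. Moreover, a federation offers $K$ assets. A good portfolio may concentrate on an unknown group of clients, or subtract one group from another to cancel an unwanted feature. This leads to the question studied here:

> How closely can a client approach its best portfolio of all $K$ features, knowing nothing about how the clients are related?

The comparison must have leading constant one. The benefit of mixing is often a constant factor in risk, and such a factor changes the test error at first order.

For this comparison, existing methods give regret of order $K/n$ or $\sqrt{d\log K}/n$. Both bounds are vacuous when $n\le\min\{K,\sqrt d\}$. In that regime, the inner product of two clients' features does not reliably show whether their tasks are identical or orthogonal. We show that the best portfolio can still be learned there.

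The contributions are as follows.

- We determine the minimax regret up to absolute constants, including logarithms, for every number of clients and every leverage bound (Theorem 4.1). The lower bound applies to all algorithms, even those that see all raw data.
- We introduce benchmark pricing. It has regret $O((\Lambda^2\log K/n)^{1/3})$ in every dimension, with unknown, client-dependent and non-Gaussian noise (Theorem 5.1). The exponent $1/3$ is optimal, in contrast to the exponent $1/2$ of classical convex aggregation.
- We deduce a necessary and sufficient condition for vanishing regret, and a comparison of test error with the Bayes classifier that knows how the tasks are related (Section 6).

## 2 Related Work

### 2.1 Personalization by mixing

Pan et al. [1] and Zou et al. [5] derive mixing weights for one global and one local model. Blanchard, Fermanian and Marienwald [6] combine many empirical means and compete with an oracle that knows which tasks are near the target. In our normalization, their remainder is of order $\sqrt d/n$ up to logarithms. They choose this oracle because estimating the Gram matrix well enough to minimize the exact risk appears out of reach with many tasks. Fermanian, Le Bars and Bellet [7] carry the approach to federated learning, where the gain over local training is again capped at a factor $\sqrt d$. We compete with the exact minimizer and remove the cap.

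### 2.2 Aggregation and high-dimensional estimation

Matsuda's oracle inequality for the Efron–Morris estimator [8, 9] gives regret $2(K+1)/n$ against the best fixed portfolio when $d>K+1$. Convex aggregation [10, 11, 12] has a rate proportional to the largest norm in the dictionary. That norm is about $\sqrt{d/n}$ here, which gives $\sqrt{d\log K}/n$. Thus two of the five nontrivial terms in our rate are classical as upper bounds.

Several ideas in the proofs have precedents. A few trusted samples select from a list built on other data in semi-verified learning [13]. Minimum-distance fitting over a net goes back to Yatracos [14], and diagonal deletion is used in [15]. Exhaustive search is known to cluster Gaussian mixtures below the threshold for pairwise comparisons [16]. The $\ell_1$ constraint is the gross-exposure constraint of [17], and our lower bound uses a spiked construction like those for sparse PCA [18]. Lemma 4.3 is related to an inequality of Plan and Vershynin [19], which treats general index sets but requires columns of one fixed norm. We allow random, unequal norms.

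## 3 Preliminary

**Notation.** The Euclidean and operator norms are written $\|\cdot\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. For vectors $h_1,\dots,h_K$ and $w\in\mathbb R^K$, put $h(w)=\sum_jw_jh_j$. The same notation applies to other families of vectors.

### 3.1 Feature model

Client $k\in[K]$ holds $n$ independent pairs $(g_{k,i},y_{k,i})$. The label is uniform on $\{\pm1\}$, and the image feature is

$$g_{k,i}=y_{k,i}\,\mu_k+\mathcal N(0,I_d),\qquad \|\mu_k\|\le1 .$$

In [1], each signal is a global feature plus one of several local features, and the noise occupies the remaining coordinates. Here the signals are arbitrary and the noise is isotropic.

Put $\tau=d/n$. The local text feature of client $k$ is

$$h_k=\frac1n\sum_iy_{k,i}\,g_{k,i}=\mu_k+\xi_k,\qquad \xi_k\sim\mathcal N(0,I_d/n).$$

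It is a sufficient statistic, and it is the direction of the first logistic gradient step in feature space. General encoders are treated under Assumption 4.2.

All guarantees concern an arbitrary individual client, taken to be client 1. Write $\mu=\mu_1$.

## 4 Analysis Framework for Prompt Portfolios

**Income, risk and test error.** A text feature $v$ predicts the label $\operatorname{sign}\langle v,g\rangle$. Its test error is $\Phi(-S(v))$, where $\Phi$ is the standard normal distribution function and $S(v)=\langle\mu,v\rangle/\|v\|$ is the income-to-risk ratio. We set $S(0)=0$. The mean-variance utility is

$$U(v)=2\langle\mu,v\rangle-\|v\|^2=\|\mu\|^2-\|v-\mu\|^2 .$$

Since $\max_{t\ge0}U(tv)=S(v)_+^2$, a lower bound on utility gives an upper bound on test error. Projecting $v$ onto the unit ball preserves the classifier and cannot decrease $U$.

**The price of the best portfolio.** For a leverage bound $\Lambda\in[1,\infty]$, let

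$$\mathcal P_\Lambda=\{w\in\mathbb R^K:\|w\|_1\le\Lambda,\ \|w\|\le1\}.$$

When $d\ge n$, a fixed portfolio with $\|w\|>1$ has negative expected utility, so the second constraint excludes nothing useful. Define

$$\mathcal R=\inf_{\hat v}\ \sup_{\mu_1,\dots,\mu_K}\ \mathbb E\Big[\max_{w\in\mathcal P_\Lambda}U(h(w))-U(\hat v)\Big],$$

where $\hat v$ ranges over all estimators based on the data of all clients.

**Theorem 4.1 (Price of the Best Portfolio).** *There is an absolute constant $d_0$ such that, for all $K\ge3$, $n\ge1$, $d\ge\max\{n,d_0\}$ and $\Lambda\in[1,\infty]$,*

$$\mathcal R\asymp\varphi:=\min\Big\{1,\ \frac Kn,\ \sqrt{\frac Kd},\ \frac{Kn}d,\ \frac{\Lambda\sqrt{d\,\ell_1}}n,\ \Big(\frac{\Lambda^2\ell_2}{n}\Big)^{1/3}\Big\},$$

*where*

$$\ell_1=\log\Big(e+\frac K{\Lambda\sqrt d}\Big),\qquad \ell_2=\log\Big(e+\frac{Kn^{2/3}}{d\,\Lambda^{4/3}}\Big).$$

*For $\Lambda=\infty$ the last two terms are omitted. In that case, the minimax expectation of $\sup_{w\in\mathbb R^K}S(h(w))^2-S(\hat v)_+^2$ also has order $\varphi$.*

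The upper bound is proved in Appendices C and D, and the lower bound in Appendix E.

**General encoders.** The cube-root upper bound needs much less than the Gaussian model.

**Assumption 4.2.** The text features are $h_j=m_j+\xi_j$ for $j\in[K]$, and the target client holds a validation vector $g=\mu+\xi_0$. The vectors $m_j,\mu\in\mathbb R^d$ are deterministic with norm at most one. The noises $\xi_0,\dots,\xi_K$ are independent and satisfy

$$\mathbb E\,e^{\langle v,\xi_j\rangle}\le e^{\|v\|^2/(2n)}\qquad\text{for all }v\in\mathbb R^d.$$

The dimension is unrestricted, and the noise laws are unknown. The target's own feature may be one of the $h_j$ if it is trained on samples not used in $g$.

For example, fix the labels and let $h_j$ be the output of any training procedure through any encoder. Suppose it is $1$-Lipschitz in the root-mean-square perturbation of the Gaussian image features. Gaussian concentration then gives the noise condition. Subtracting the expected output on pure noise gives $\|m_j\|\le\|\mu_j\|\le1$.

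**Diversification.** Independent risks add in squares for a fixed portfolio. The next lemma shows that they do so for all portfolios at once, with an error free of the dimension. Put $Q(u)^2=\sum_ju_j^2\|\xi_j\|^2$.

**Lemma 4.3 (Uniform Diversification).** *Let Assumption 4.2 hold with $K\ge3$. Let $\beta\in(0,\frac12]$ and $\delta=\sqrt{\log(2K/\beta)/n}$. With probability at least $1-\beta/4$, for all $u\in\mathbb R^K$,*

$$\big|\,\|\xi(u)\|^2-Q(u)^2\big|\le160\,\delta\|u\|_1\big(Q(u)+\delta\|u\|_1\big).$$

## 5 Learning the Best Portfolio

### 5.1 Benchmark pricing method

The risk $\|h(w)\|^2$ is observed, so only the income $\langle\mu,h(w)\rangle$ must be estimated. Using $\langle g,h(w)\rangle$ fails when $n\ll\sqrt d$ and $K$ is large, because some portfolios fit the noise in $g$.

Many portfolios, however, have nearly the same signal $m(w)$. By Lemma 4.3, the server can recognize this among well-diversified portfolios, even when it cannot compare two individual clients. It selects representatives without looking at $g$, and the client evaluates only these.

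**Algorithm 1 (Benchmark pricing).** The inputs are $h_1,\dots,h_K$, the vector $g$, a tolerance $G\in(0,1]$ and a nonempty closed convex set $\mathcal P\subseteq\mathcal P_\Lambda$.

1. The server sets $J=\{j:\|h_j\|>2/\sqrt G\}$ and
$$W=\Big\{w\in\mathbb R^J:\|w\|_1\le\Lambda,\ \sum_jw_j^2\|h_j\|^2\le G\Big\},\qquad A(u)=\sum_{i\ne j}u_iu_j\langle h_i,h_j\rangle .$$
2. With $N=\lceil e^{nG}\rceil$, it chooses benchmarks $b_1,\dots,b_N\in W$ minimizing $\max_{w\in W}\min_iA(w-b_i)$. Let $b(w)$ be a benchmark attaining the inner minimum.
3. The client chooses prices $(\hat\pi_j)_{j\in J}\in[-1,1]^J$ minimizing
$$\sup_{w\in W}\big|\langle\hat\pi,w\rangle-\langle g,h(b(w))\rangle\big|.$$
4. For $j\notin J$, it sets $\hat\pi_j=\langle g,h_j\rangle$.
5. It returns $\hat w\in\arg\max_{w\in\mathcal P}\{2\langle\hat\pi,w\rangle-\|h(w)\|^2\}$.

Every step is semialgebraic in the data, so ties can be broken measurably.

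### 5.2 Analysis for benchmark pricing

**Theorem 5.1 (Cube-Root Law).** *Let Assumption 4.2 hold with $K\ge3$, and let $\beta\in(0,\frac12]$. Suppose that*

$$G=\Big(\frac{\Lambda^2\log(2K/\beta)}n\Big)^{1/3}\le1 .$$

*With probability at least $1-\beta$, Algorithm 1 satisfies*

$$|\langle\hat\pi,u\rangle-\langle\mu,h(u)\rangle|\le C\big(G+\sqrt G\,\|h(u)\|\big)\qquad\text{for all }u\in2\mathcal P_\Lambda, \tag{1}$$

*and*

$$U(h(\hat w))\ge\max_{w\in\mathcal P}U(h(w))-CG .$$

The exponent comes from the following balance. By strong concavity, it suffices to price portfolios of noise $\sqrt G$ to accuracy $G$. Their signals have a $G$-net of log-size about $\Lambda^2\log K/G^2$. Evaluating this net incurs error $\sqrt G\cdot\sqrt{\Lambda^2\log K/(nG^2)}$, which equals $G$ at the stated rate. Remark E.1 shows that the rate is optimal under Assumption 4.2.

### 5.3 Unlimited leverage

In the Gaussian model with $K\ll d$, a closed-form method competes with all portfolios. Let $P_r$ project onto the top $r$ right singular vectors of the matrix with rows $h_2,\dots,h_K$. These directions act as mutual funds. Define

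$$\hat v_r=(1-\hat\theta)P_rh_1+\hat\theta h_1,\qquad \hat\theta=1-\frac{d-r-2}{n\|(I-P_r)h_1\|^2}.$$

This has the form of PromptFolio, with a personalized global feature and a James–Stein mixing coefficient.

**Theorem 5.2 (Mutual Funds).** *Let $d\ge n$, $3\le K\le d/100$ and $0\le r\le K-1$. Then*

$$\mathbb E\Big[\sup_{w\in\mathbb R^K}U(h(w))-U(\hat v_r)\Big]\le C\Big(\frac{r+1}n+\frac{Kn}{d(r+1)}+\sqrt{\frac Kd}\Big).$$

*The left side is at most $3K/n$ for $r=K-1$. It is at most $CKn/d$ if $\hat v_r$ is replaced by $0$.*

## 6 Consequences

### 6.1 When the best portfolio can be learned

In the setting of Theorem 4.1,

$$\mathcal R\to0\quad\Longleftrightarrow\quad\min\Big\{\frac Kd,\ \frac{\Lambda^2\log(e+K/d)}n\Big\}\to0 .$$

To check this, put $y=\Lambda^2/n$ and $\ell_0=\log(e+K/d)$. Both $K/n$ and $Kn/d$ are at least $K/d$. If $y\le1$, then $\ell_0\le\ell_2\le\ell_0+\log(1/y)$. If the fifth term of $\varphi$ is at most one, then $\ell_1\ge\ell_0$, so its square is at least $y\ell_0$.

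The table compares the rate with the earlier bounds $K/n$ and $\Lambda\sqrt{d\log K}/n$.

| $n$ | $K$ | $\Lambda$ | Earlier bound | Minimax regret |
|---|---|---|---|---|
| $d^{9/10}$ | $d^2$ | $1$ | $d^{-2/5}\sqrt{\log d}$ | $d^{-2/5}\sqrt{\log d}$ |
| $d^{1/3}$ | $d^2$ | $1$ | vacuous | $d^{-1/9}(\log d)^{1/3}$ |
| $d^{1/3}$ | $d^{1/2}$ | $\infty$ | vacuous | $d^{-1/4}$ |
| $d^{1/3}$ | $d^2$ | $\infty$ | vacuous | $1$ |

### 6.2 Comparison with all classifiers

**Corollary 6.1 (Test Error).** *Let $K,n,d,\Lambda$ be as in Theorem 4.1. Suppose that the $d$ coordinates of $(\mu_1,\dots,\mu_K)$ are independent $\mathcal N(0,\Gamma/d)$ vectors, with $\Gamma_{kk}\le\frac12$ for all $k$. Suppose that $w^\star=(\Gamma+\tau I)^{-1}\Gamma e_1$ has $\|w^\star\|_1\le\Lambda$. The estimator of Theorem 4.1, which does not know $\Gamma$, has expected test error within*

$$C\sqrt{\varphi+Ke^{-cd}}$$

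*of that of the best classifier that knows $\Gamma$ and sees all data.*

The global-local structure of [1] is a special case. Let $\mu_k=\mu_G+\nu_{s(k)}$, with independent centered isotropic Gaussian features. Given $\mu_G$, the posterior mean of $\mu_1$ is a convex combination of $\mu_G$ and its group average. The posterior mean of $\mu_G$ is a convex combination of $0$ and the group averages. Hence $\|w^\star\|_1\le1$, and the Bayes error is attained asymptotically once $n\gg\log K$, for any unknown grouping and any $d\ge n$.

## 7 Conclusion

We have determined the cost of learning a client's best prompt portfolio. With unlimited leverage, the cost vanishes exactly when the number of clients is small compared with the dimension. With bounded leverage, a number of samples large compared with $\log K$ suffices, and the worst case over dimensions follows a cube-root law.

There are three limitations. Algorithm 1 uses exhaustive search and exponentially many benchmarks, so the cube-root term is a statistical result; the other terms are attained in polynomial time. The exact rate in all four parameters is proved for isotropic Gaussian features. Finally, the portfolios being compared mix separately trained features, although the lower bound covers joint training as well.

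## Appendix A: Signal-noise estimates

### A.1 Standard facts

Let $\gamma(T)=\mathbb E\sup_{t\in T}\langle z,t\rangle$ for standard Gaussian $z$, and let $\operatorname{rad}T=\sup_{t\in T}\|t\|$. The sets below are compact and contain $0$, and $x\ge1$.

- **(F1) Talagrand's comparison inequality** [19, Theorem 4.2]. If $\mathbb Ee^{\langle t,Z\rangle}\le e^{\|t\|^2/2}$ for all $t$, then $\sup_T|\langle t,Z\rangle|\le C(\gamma(T)+x\operatorname{rad}T)$ with probability at least $1-Ce^{-x^2}$.
- **(F2) Chevet's inequality** [20, Section 8.7]. The set $\{u\otimes v:u\in T,\ v\in V\}$ has width at most $C(\gamma(T)\operatorname{rad}V+\gamma(V)\operatorname{rad}T)$.
- **(F3) Sudakov's inequality** [20, Section 7.4]. For $N\ge2$, the set $V$ contains a net of at most $N$ points and radius $C\gamma(V)/\sqrt{\log N}$.
- **(F4) Matrix deviation** [19, Theorem 1.2]. For a standard Gaussian matrix $Z$ with $d$ rows, $\sup_T|\|Zu\|-\sqrt d\|u\||\le C(\gamma(T)+x\operatorname{rad}T)$ with probability at least $1-Ce^{-x^2}$.
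- **(F5) Singular values** [20, Section 7.3]. For $p\ge k$, the singular values of a $p\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt p$ with probability at least $1-Ce^{-ct^2}$.
- **(F6) James–Stein** [9, Lemma 2.2]. For $X\sim\mathcal N(\theta,I_p/n)$ and $p\ge3$, the estimator $(1-\frac{p-2}{n\|X\|^2})X$ has quadratic risk at most $\frac2n+\frac{p\|\theta\|^2}{p+n\|\theta\|^2}$.

### A.2 Proof of Lemma 4.3

**A uniform event.** Put $a_j=\max\{\|\xi_j\|,\delta\}$. A *word* of length $t$ is a sequence $(j_1,z_1),\dots,(j_t,z_t)$ with distinct indices $j_i\in[K]$ and integers $|z_i|\le K$. For a fixed word, set

$$Y_i=\sum_{l\le i}\frac{z_l}{a_{j_l}}\xi_{j_l},\qquad x_i=\Big\langle\xi_{j_i},\frac{Y_{i-1}}{\|Y_{i-1}\|}\Big\rangle,$$

with $x_i=0$ if $Y_{i-1}=0$. Given $\xi_{j_1},\dots,\xi_{j_{i-1}}$, the variable $x_i$ is sub-Gaussian with variance proxy $1/n$. The conditional expectation of $e^{nx_i^2/4}$ is therefore at most $\sqrt2$, and

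$$\Pr\Big(\sum_{i\le t}x_i^2>16\delta^2t\Big)\le\big(\sqrt2\,(\beta/2K)^4\big)^t .$$

There are at most $(3K^2)^t$ words of length $t$. A union bound over all lengths, followed by Cauchy–Schwarz, shows that with probability at least $1-\beta/4$,

$$\sum_{i\le t}|x_i|\le4\delta t\qquad\text{for every word of every length }t. \tag{2}$$

Fix a realization satisfying (2), and put

$$D(u)=\|\xi(u)\|^2-Q(u)^2=\sum_{i\neq j}u_iu_j\langle\xi_i,\xi_j\rangle.$$

**Weights on a grid.** Suppose that each $u_ja_j$ is an integer of absolute value at most $K$. Order the indices by decreasing $|u_j|$. This gives a word, and (2) applies to each of its prefixes. Summation by parts yields $\sum_i|u_{j_i}||x_i|\le4\delta\|u\|_1$.

Let $Y^*=\max_i\|Y_i\|$. For every $t$,

$$\Big|\|Y_t\|^2-\sum_{i\le t}u_{j_i}^2\|\xi_{j_i}\|^2\Big|=2\Big|\sum_{i\le t}u_{j_i}x_i\|Y_{i-1}\|\Big|\le8\delta\|u\|_1Y^* .$$

Hence $Y^*\le Q(u)+8\delta\|u\|_1$, and

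$$|D(u)|\le8\delta\|u\|_1Q(u)+64\delta^2\|u\|_1^2. \tag{3}$$

**General weights.** By homogeneity, assume $\sum_ju_j^2a_j^2=K$. Round each $u_ja_j$ independently and without bias to an adjacent integer $\tilde z_j$, and put $\tilde u_j=\tilde z_j/a_j$. Then $|\tilde z_j|\le K$ and $Q(\tilde u)\le2\sqrt K$. With expectations taken over the rounding,

$$\mathbb E\|\tilde u\|_1=\|u\|_1,\qquad \operatorname{Var}\|\tilde u\|_1\le\sum_j\frac{|u_j|}{a_j}\le\frac{\|u\|_1}\delta .$$

The form $D$ has no diagonal terms, so $D(u)=\mathbb ED(\tilde u)$. Applying (3) to $\tilde u$ gives

$$|D(u)|\le80\,\delta\|u\|_1\big(\sqrt K+\delta\|u\|_1\big).$$

The normalization implies $\sqrt K\le Q(u)+\delta\|u\|_1$, which completes the proof. ∎

### A.3 Cross terms

For $0<\rho\le1\le\Lambda<\infty$ and $x\ge1$, define

$$T_\rho=\{u:\|u\|_1\le\Lambda,\ \|u\|\le\rho\},\qquad \omega=\Lambda\sqrt{\log(e+K\rho^2/\Lambda^2)},\qquad \zeta=\frac{\omega+\Lambda x}{\sqrt n}.$$

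**Lemma A.1.** *Under Assumption 4.2, both $T_\rho$ and $m(T_\rho)$ have Gaussian width at most $C\omega$. With probability at least $1-Ce^{-x^2}$, for all $u\in2T_\rho$,*

$$|\langle m(u),\xi(u)\rangle|\le C\zeta(\|m(u)\|+\rho),\qquad|\langle\mu,\xi(u)\rangle|\le C\zeta,\qquad|\langle\xi_0,m(u)\rangle|\le C\zeta .$$

*Proof.* Let $z\in\mathbb R^K$ be centered Gaussian with variances at most one and arbitrary correlations. For $t\ge0$,

$$\mathbb E\sup_{u\in T_\rho}\langle z,u\rangle\le\Lambda t+\rho\Big(\sum_j\mathbb E(|z_j|-t)_+^2\Big)^{1/2}\le\Lambda t+C\rho\sqrt K\,e^{-t^2/4}.$$

Taking $t^2=2\log(e+K\rho^2/\Lambda^2)$ proves both width bounds. Both sets have radius at most $\Lambda$, so (F1) gives the second and third inequalities.

For the first, let $V=\{v\in m(T_\rho):\|v\|\le\rho\}$. By independence, $\sqrt n(\xi_1,\dots,\xi_K)$ satisfies the hypothesis of (F1). Together with (F2), this gives

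$$\sup_{u\in T_\rho,\,v\in V}|\langle v,\xi(u)\rangle|\le C\rho\zeta .$$

For $u\in T_\rho$, take $v=\rho\,m(u)/\max\{\rho,\|m(u)\|\}$. Scaling extends the bounds to $2T_\rho$. ∎

## Appendix B: Theoretical analysis for benchmark pricing

**Lemma B.1 (From Prices to Regret).** *Suppose that*

$$|\langle\hat\pi,u\rangle-\langle\mu,h(u)\rangle|\le B\big(G+\sqrt G\|h(u)\|\big)\qquad\text{for all }u\in\mathcal P-\mathcal P.$$

*Then Step 5 has regret at most $(2B+B^2)G$.*

*Proof.* Let $\hat U$ be the objective in Step 5. Fix $w\in\mathcal P$ and put $t=\|h(w-\hat w)\|$. First-order optimality on a convex set gives $\hat U(w)-\hat U(\hat w)\le-t^2$. Hence

$$U(h(w))-U(h(\hat w))\le-t^2+2B(G+\sqrt G\,t)\le(2B+B^2)G.\qquad∎$$

We state the main step for general $W$ and $A$, so that it can be reused in Appendix C.

**Lemma B.2 (Benchmarks).** *Let Assumption 4.2 hold. Suppose that $1/n\le G\le1$, $\rho\le\sqrt G$, $\kappa\ge1$ and $\zeta\le\kappa G^{3/2}$. Let $W\subseteq T_\rho$ be a compact symmetric convex set and $A$ a quadratic form, both determined by $h_1,\dots,h_K$. Run Steps 2 and 3 with this $W$ and $A$.*

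*Outside an event of probability $Ce^{-x^2}$, the following holds. If every $u\in2W$ satisfies*

$$\|\xi(u)\|\le\kappa\sqrt G,\qquad\big|A(u)-\|m(u)\|^2-2\langle m(u),\xi(u)\rangle\big|\le\kappa^2G^2, \tag{4}$$

*then $\sup_{w\in W}|\langle\hat\pi,w\rangle-\langle\mu,h(w)\rangle|\le C\kappa^2G$.*

*Proof.* Work on the event of Lemma A.1. For $u\in2W$,

$$2|\langle m(u),\xi(u)\rangle|\le\tfrac12\|m(u)\|^2+C(\zeta^2+\zeta\rho)\le\tfrac12\|m(u)\|^2+C\kappa^2G^2.$$

Combining this with (4) gives

$$\tfrac12\|m(u)\|^2-C\kappa^2G^2\le A(u)\le\tfrac32\|m(u)\|^2+C\kappa^2G^2. \tag{5}$$

By (F3), the set $m(W)$ contains a net of at most $N$ points and radius $C\omega/\sqrt{nG}\le C\kappa G$. The upper bound in (5) shows that the optimal value in Step 2 is at most $C\kappa^2G^2$. The lower bound then gives

$$\|m(w-b(w))\|\le C\kappa G\qquad\text{for all }w\in W. \tag{6}$$

The vectors $\xi(b_i)$ are independent of $\xi_0$. By a conditional union bound, with probability at least $1-e^{-x^2}$,

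$$|\langle\xi_0,\xi(b_i)\rangle|\le\|\xi(b_i)\|\sqrt{2(\log(2N)+x^2)/n}\qquad\text{for all }i.$$

Under (4), the right side is at most $C\kappa^2G$, because $\log(2N)\le CnG$ and $x/\sqrt n\le\zeta$.

For $b=b(w)$, expand

$$\langle g,h(b)\rangle-\langle\mu,m(w)\rangle=\langle\mu,m(b-w)\rangle+\langle\mu,\xi(b)\rangle+\langle\xi_0,m(b)\rangle+\langle\xi_0,\xi(b)\rangle .$$

By (6), Lemma A.1 and the preceding bound, each term has absolute value at most $C\kappa^2G$.

The vector $(\langle\mu,m_j\rangle)_j$ is therefore feasible in Step 3 with value at most $C\kappa^2G$. The minimizer does at least as well, so $|\langle\hat\pi,w\rangle-\langle\mu,m(w)\rangle|\le C\kappa^2G$ on $W$. Finally, $|\langle\mu,\xi(w)\rangle|\le C\zeta$. ∎

**Proof of Theorem 5.1.** With $\delta$ as in Lemma 4.3, we have $\Lambda\delta=G^{3/2}$ and $nG\ge1$. Take $x=C\sqrt{\log(2K/\beta)}$, so that $\zeta\le CG^{3/2}$ for every $\rho\le1$.

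With probability at least $1-\beta$, we may use Lemma 4.3, Lemma A.1 with $\rho=1$, Lemma B.2 with $\rho=G$, and the bounds

$$|\langle m_j,\xi_j\rangle|\le C\delta,\qquad|\langle\xi_0,h_j\rangle|\le C\delta\|h_j\|\qquad(j\in[K]).$$

*Assets in $J$.* For $j\in J$ we have $\|h_j\|>2$, so $\frac12\|h_j\|\le\|\xi_j\|\le\frac32\|h_j\|$. Every $u\in2W$ therefore satisfies $Q(u)\le3\sqrt G$. It also satisfies $\|u\|\le G$, by the definition of $J$. Moreover,

$$A(u)-\|m(u)\|^2-2\langle m(u),\xi(u)\rangle=\|\xi(u)\|^2-Q(u)^2-\sum_ju_j^2\big(\|m_j\|^2+2\langle m_j,\xi_j\rangle\big).$$

By Lemma 4.3, the right side has absolute value at most $CG^{3/2}(\sqrt G+G^{3/2})+CG^2$, and $\|\xi(u)\|\le C\sqrt G$. Thus (4) holds with $\kappa=C$, and the pricing error on $W$ is at most $CG$.

Now let $u\in2\mathcal P_\Lambda$. Its restriction to $J$ lies in $tW$ for $t=\max\{2,2Q(u)/\sqrt G\}$. This restriction contributes a pricing error of at most $C(G+\sqrt G\,Q(u))$.

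*Assets outside $J$.* These contribute at most $2\Lambda\cdot C\delta\cdot2/\sqrt G\le CG$.

*Comparison with observed risk.* Lemma A.1 with $\rho=1$ and Lemma 4.3 give

$$\|h(u)\|^2\ge\|m(u)\|^2-C\zeta(\|m(u)\|+1)+\|\xi(u)\|^2\ge\tfrac12Q(u)^2-CG .$$

Hence $Q(u)\le C(\|h(u)\|+\sqrt G)$, which proves (1). Lemma B.1 gives the regret bound. ∎

## Appendix C: The leverage-dependent upper bounds in Theorem 4.1

In the Gaussian model, $m_j=\mu_j$. Let $G$ be either

$$G_1=\Lambda\sqrt{d\ell_1}/n\qquad\text{or}\qquad G_2=(\Lambda^2\ell_2/n)^{1/3}.$$

Both are at least $1/n$. We may assume $G\le1$, since $\hat v=0$ has regret at most one.

Put $\rho=\sqrt{G/\tau}$ and $W=\{w\in T_\rho:w_1=0\}$. For $G=G_i$, substitution gives $\omega^2\le\Lambda^2(\ell_i+\log\ell_i)\le2\Lambda^2\ell_i$. Hence

$$\zeta\le3xG/\sqrt\tau\quad\text{if }G=G_1,\qquad\qquad\zeta\le3xG^{3/2}\quad\text{if }G=G_2.$$

Fix $x\ge1$. The estimates below hold together with probability at least $1-Ce^{-x^2}$. By (F4),

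$$\sup_{u\in2T_\rho}\big|\|\xi(u)\|-\sqrt\tau\|u\|\big|\le C\zeta,\qquad\big|\|\xi_1\|-\sqrt\tau\big|\le Cx/\sqrt n. \tag{7}$$

**Other clients, $G=G_1$.** Set $\hat\pi_j=\langle h_1,h_j\rangle$ for $j\ge2$. The pricing error at $w\in W$ is $\langle\xi_1,m(w)\rangle+\langle\xi_1,\xi(w)\rangle$. Apply Lemma A.1 to assets $2,\dots,K$. For the second term, condition on $\xi_1$ and use $\xi_1/\|\xi_1\|$ in place of $\mu$. The error is at most $C\zeta(1+\|\xi_1\|)\le Cx^2G$.

**Other clients, $G=G_2$.** Run Steps 2 and 3 on assets $2,\dots,K$, with $g=h_1$ and $A(u)=\|h(u)\|^2-\tau\|u\|^2$. By (7), condition (4) holds with $\kappa=Cx$. Lemma B.2 bounds the pricing error on $W$ by $Cx^2G$.

**The target's own feature.** In both cases, set $\hat\pi_1=\|h_1\|^2-\tau$. Then

$$|\hat\pi_1-\langle\mu,h_1\rangle|=\big|\langle\mu,\xi_1\rangle+\|\xi_1\|^2-\tau\big|\le Cx^2\sqrt{\tau/n}.$$

Multiplying by $|w_1|\le\rho$ gives at most $Cx^2\sqrt{G/n}\le Cx^2G$. The pricing error on all of $T_\rho$ is therefore at most $Cx^2G$.

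**Regret.** Run Step 5 on $\mathcal P_\Lambda$ and project $h(\hat w)$ onto the unit ball. Suppose first that $x^2G\le c$ for a small absolute constant $c$. For $u\in T_\rho$ with $\|u\|=\rho$, the first bound of Lemma A.1 and (7) give

$$\|h(u)\|^2\ge G-C(\zeta\sqrt G+\zeta^2)\ge G/2 .$$

Any $u$ with $\|u\|_1\le2\Lambda$ lies in $tT_\rho$ for $t=\max\{2,\|u\|/\rho\}$. If $t>2$, applying the last display to $u/t$ gives $t\le\sqrt{2/G}\,\|h(u)\|$. Lemma B.1 thus applies with $B=Cx^2$, and the regret is at most $Cx^4G$.

If $x^2G>c$, the same bound holds because the regret never exceeds $4$. The estimator does not depend on $x$, so integrating the tail gives expected regret at most $CG$. ∎

## Appendix D: Theoretical analysis for mutual funds

**Proof of Theorem 5.2.** Let $H=M+\Xi$ have rows $h_j=\mu_j+\xi_j$ for $j\ge2$. Let $P$ project onto its row space, and put $b=\|(I-P)\mu\|^2\le1$.

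**Reduction to the omitted directions.** Condition on $H$. The function $t\mapsto dt/(d+nt)$ is $1$-Lipschitz on $[0,\infty)$, so (F6) gives

$$\mathbb E\|\hat v_r-\mu\|^2\le\frac{r+2}n+\|(P-P_r)\mu\|^2+\frac{bd}{d+nb}.$$

The squared distance from $\mu$ to the span of $h_1,\dots,h_K$ is $b$ times the squared sine of the angle between $(I-P)\mu$ and $(I-P)h_1$. This squared sine is distributed as

$$\frac{\chi^2_{d-K}}{\chi^2_{d-K}+\chi^2_{1+2Z}},\qquad Z\sim\operatorname{Poisson}(nb/2),$$

where the two chi-square variables are independent. Its mean is $\mathbb E\frac{d-K}{d-K+1+2Z}\ge\frac{d-K}{d+nb}$, by Jensen's inequality.

The expected regrets of $\hat v_r$ and of $0$ are therefore at most, respectively,

$$\frac{r+2}n+\frac Kd+\mathbb E\|(P-P_r)\mu\|^2\qquad\text{and}\qquad\frac{K+n}d+\mathbb E\|P\mu\|^2. \tag{8}$$

For $r=K-1$, the first expression is at most $3K/n$.

**The omitted directions carry little signal.** Fix a $(K-1)$-dimensional subspace $V$ containing the rows of $M$. Split $\Xi=\Xi_V+\Xi_\perp$ along $V$ and $V^\perp$, and put

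$$\Delta=\|\Xi_V\|^2+\|\Xi_\perp\Xi_\perp^\top-\tau I\|.$$

By (F5), $\mathbb E\Delta\le C\tau\sqrt{K/d}$. Also by (F5), $HH^\top\succeq\Xi_\perp\Xi_\perp^\top\succeq\frac\tau4I$ outside an event of probability $Ce^{-cd}$. That event contributes at most $C/d$ to (8).

Since $HH^\top=(M+\Xi_V)(M+\Xi_V)^\top+\Xi_\perp\Xi_\perp^\top$,

$$\tfrac12MM^\top+(\tau-\Delta)I\preceq HH^\top\preceq2MM^\top+(\tau+2\Delta)I .$$

For $r<K-1$, the $(r+1)$-st eigenvalue of $MM^\top$ is at most $K/(r+1)$. Let $u_i$ and $\sigma_i$ be the left singular vectors and singular values of $H$. By the last display, every unit vector $u$ in the span of $\{u_i:i>r\}$ satisfies $\|M^\top u\|^2\le4K/(r+1)+6\Delta$. Thus, outside the exceptional event,

$$\|(P-P_r)\mu\|^2=\sum_{i>r}\frac{\langle u_i,H\mu\rangle^2}{\sigma_i^2}\le\frac8\tau\Big(\frac{4K}{r+1}+6\Delta+\|\Xi\mu\|^2\Big).$$

Similarly, $\|P\mu\|^2\le\frac8\tau(K+\|\Xi\mu\|^2)$. Since $\mathbb E\|\Xi\mu\|^2\le K/n$, substitution in (8) proves the theorem. ∎

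**Completion of the upper bound in Theorem 4.1.** If $K>d/100$, the first four terms of $\varphi$ are bounded below by a constant, and $\hat v=0$ attains their minimum up to a constant. Otherwise put $s=n\sqrt{K/d}$, so that

$$\min\{K/n,\sqrt{K/d},Kn/d\}=\sqrt{K/d}\,\min\{K/s,1,s\}.$$

Use $\hat v=0$ if $s<1$, use $\hat v_{\lfloor s\rfloor}$ if $1\le s<K$, and use $\hat v_{K-1}$ if $s\ge K$. Together with Appendix C, this proves $\mathcal R\le C\varphi$.

The bound for the ratio follows from $\sup_{w\in\mathbb R^K}S(h(w))^2=\sup_{w\in\mathbb R^K}U(h(w))$ and $S(\hat v)_+^2\ge U(\hat v)$. ∎

## Appendix E: The lower bound in Theorem 4.1

We hide a group of clients that each carry a weak copy of the target's signal. The group improves the best portfolio by order $\varphi$, but the data do not identify it.

Write $\mathrm{kl}$ for binary relative entropy. We use

$$\mathrm{kl}(\tfrac34,\tfrac1b)\ge\tfrac16\log b\qquad\text{for integers }b\ge2. \tag{9}$$

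For $b=2$ this is a direct calculation. For $b\ge3$, the left side is at least $\frac34\log b-0.57$.

**Step 1: Candidate groups.** Put

$$q=\min\{\lfloor(K-1)/2\rfloor,\ \lfloor\Lambda^2\tau/\varphi\rfloor\}\ge1,\qquad b=\lfloor(K-1)/q\rfloor\ge2 .$$

Take $q$ disjoint blocks of $b$ clients from $\{2,\dots,K\}$. Consider the vectors $s\in\{0,1\}^K$ that select one client in each block. By the Chernoff bound and (9), at most a fraction $b^{-q/6}$ of them agree with a given one in $3q/4$ or more blocks. Greedy selection gives at least $b^{q/6}$ vectors with pairwise inner products at most $3q/4$. Any two distinct selected vectors satisfy

$$\|\alpha s+\alpha's'\|^2\ge\tfrac q4(\alpha^2+\alpha'^2)\qquad(\alpha,\alpha'\in\mathbb R). \tag{10}$$

Keep as many as possible subject to a cap of $e^{c_1d}$, where $c_1$ is a small absolute constant fixed in Step 4. For large $d_0$, the resulting family $\mathcal S$ has $|\mathcal S|\ge2$ and $\log|\mathcal S|\ge c\min\{q\log b,d\}$.

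We claim that

$$n\varphi+d\varphi^2\le C\log|\mathcal S|,\qquad\varphi\le4q/\tau. \tag{11}$$

Since $n\varphi+d\varphi^2\le2d$, for the first inequality it suffices to compare with $q\log b$.

If $q=\lfloor(K-1)/2\rfloor$, then $q\ge K/4$. Both claims follow from $\varphi\le\min\{K/n,\sqrt{K/d},K/\tau\}$.

Otherwise $\Lambda^2\tau/(2\varphi)\le q\le\Lambda^2\tau/\varphi$, and the second claim follows from $\varphi\le1\le\Lambda$. Put $\ell=\log(e+K/q)\le C\log b$. Either $\varphi\le\Lambda\sqrt d/n$ or $\ell\ge\ell_1$. In both cases $\varphi^2\le\Lambda^2d\ell/n^2$, so $n\varphi\le2q\ell$. Likewise, either $\varphi\le(\Lambda^2/n)^{1/3}$ or $\ell\ge\ell_2$. In both cases $\varphi^3\le\Lambda^2\ell/n$, so $d\varphi^2\le2q\ell$. This proves (11).

**Step 2: A prior and its optimal portfolio.** Let $G=c_0\varphi$ for a small absolute constant $c_0\le\frac14$, and put $\varepsilon^2=G\tau/q\le1$. Draw $s$ uniformly from $\mathcal S$ and, independently, $\mu\sim\mathcal N(0,I_d/(2d))$. Set $\mu_j=\varepsilon s_j\mu$ for $j\ge2$. The event $\|\mu\|>1$ is removed in Step 5.

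Given $s$ and the data, $\mu$ is Gaussian with scalar covariance and mean

$$v_s=\frac{h_1+\varepsilon h(s)}{\tau\lambda},\qquad\lambda=2+\frac1\tau+G\in[2,4].$$

The weights of $v_s$ have $\ell_1$-norm at most $\frac13+\frac12\sqrt{Gq/\tau}\le\Lambda$. Their squared Euclidean norm is $(1+G\tau)/(\tau\lambda)^2\le1$. They therefore belong to $\mathcal P_\Lambda$.

For any estimator $\hat v$, conditioning on $s$ and the data gives

$$\begin{aligned}\mathbb E[U(v_s)-U(\hat v)]&=\mathbb E\|v_s-\hat v\|^2\ge\mathbb E\operatorname{dist}(v_s,\mathbb R\hat v)^2,\\ \mathbb E[S(v_s)^2-S(\hat v)^2]&\ge\mathbb E\operatorname{dist}(v_s,\mathbb R\hat v)^2.\end{aligned} \tag{12}$$

**Step 3: The group cannot be identified.** By sufficiency, we may take the data to be $(h_j)_j$. Let $\mathbb P_s$ be their law given $s$. Let $\mathbb Q$ be the law under which $h_1$ has the same marginal and the other features are independent pure noise.

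The $d$ coordinates are independent under both laws. In coordinate $i$, the laws differ only in the conditional distribution of $t=\sqrt{n/q}\,h(s)_i$ given $h_{1,i}$. Under $\mathbb Q$, it is standard normal. Under $\mathbb P_s$, it is Gaussian with conditional variance $1+(1-a)G/2$, where $a=1/(1+2\tau)$, and $\mathbb Et^2=1+G/2$. Hence

$$\mathrm{KL}(\mathbb P_s\|\mathbb Q)=\frac d2\Big[\frac G2-\log\Big(1+\frac{(1-a)G}2\Big)\Big]\le\frac{nG}8+\frac{dG^2}{16}.$$

By (11), this is less than $\frac16\log|\mathcal S|$ when $c_0$ is small. For any decoder $\hat s$, data processing gives

$$\mathrm{kl}\big(\Pr(\hat s=s),1/|\mathcal S|\big)\le\max_s\mathrm{KL}(\mathbb P_s\|\mathbb Q).$$

By (9), every decoder errs with probability at least $\frac14$.

**Step 4: Different groups require different directions.** Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}(\mu,h_1)$. It is independent of $\xi_2,\dots,\xi_K$. For every $s'\in\mathcal S$, whether or not it is the true group,

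$$\Pi v_{s'}=\frac{\varepsilon\,\Pi\xi(s')}{\tau\lambda}.$$

On the span of two distinct members of $\mathcal S$, the map $\sqrt n\,\Pi\xi(\cdot)$ is a $(d-2)\times2$ standard Gaussian matrix. By (F5), its smallest singular value is at least $\sqrt d/2$, except with probability $Ce^{-cd}$. For small $c_1$ and large $d_0$, this holds for all pairs with probability at least $\frac78$. On that event, (10) gives

$$\|\alpha v_{s'}+\alpha'v_{s''}\|^2\ge\frac G{256}(\alpha^2+\alpha'^2)\qquad(s'\ne s'').$$

Choose a unit vector $(\alpha,\alpha')$ that cancels the projections of $v_{s'}$ and $v_{s''}$ onto $\mathbb R\hat v$. Cauchy–Schwarz then yields

$$\operatorname{dist}(v_{s'},\mathbb R\hat v)^2+\operatorname{dist}(v_{s''},\mathbb R\hat v)^2\ge G/256 .$$

Let $\hat s$ minimize $\operatorname{dist}(v_{s'},\mathbb R\hat v)$ over $s'\in\mathcal S$. By Step 3, with probability at least $\frac18$ this decoder errs and the last display holds. In that case $\operatorname{dist}(v_s,\mathbb R\hat v)^2\ge G/512$. Both expected differences in (12) are therefore at least $G/4096$.

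**Step 5: Restriction to admissible signals.** We may assume $\|\hat v\|\le1$. Both differences in (12) are then at most $(1+\|\mu\|)^2$. The event $\|\mu\|>1$ contributes at most $Ce^{-cd}$ to their expectations. Since $\varphi\ge1/d$, this is at most $G/8192$ when $d_0$ is large.

For each of the two criteria, some instance with all $\|\mu_j\|\le1$ thus has expected regret at least $c\varphi$. ∎

**Remark E.1.** The construction also shows that Theorem 5.1 is sharp. Take $n$ large, $d=n^3$, $K\ge n^4$ and $\Lambda^2\log K\le n$. Then $\varphi\asymp(\Lambda^2\log K/n)^{1/3}$. Removing $h_1$ from $v_s$ costs $\mathbb E\|h_1\|^2/(\tau\lambda)^2\le n^{-2}$ in expected utility. The lower bound therefore persists for assets $h_2,\dots,h_K$ with validation vector $g=h_1$, which is an instance of Assumption 4.2.

## Appendix F: Proof of Corollary 6.1

Given the data, $\mu$ has law $\mathcal N(v^\star,\sigma^2I)$ for some $\sigma\ge0$, where $v^\star=h(w^\star)$. A new image feature with label $y$ then has law $\mathcal N(yv^\star,(1+\sigma^2)I)$. The Bayes classifier is therefore $\operatorname{sign}\langle v^\star,\cdot\rangle$. The conditional error of $\hat v$ is

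$$\Phi\Big(-\frac{\langle v^\star,\hat v\rangle}{\|\hat v\|\sqrt{1+\sigma^2}}\Big),$$

with the ratio read as zero when $\hat v=0$. Since

$$\langle v^\star,\hat v\rangle/\|\hat v\|\ge\|v^\star\|-2\|\hat v-v^\star\|,$$

the expected excess error is at most $\mathbb E\|\hat v-v^\star\|$.

We may assume $\|\hat v\|\le1$. The matrix $(\Gamma+\tau I)^{-1}\Gamma$ is a contraction, so $w^\star\in\mathcal P_\Lambda$. Apply Theorem 4.1 conditionally on the signals whenever all $\|\mu_k\|\le1$. This gives

$$\mathbb E\|\hat v-v^\star\|^2=\mathbb E[U(v^\star)-U(\hat v)]\le C\varphi+\sum_k\mathbb E\big[(1+\|\mu\|)^2\mathbf 1\{\|\mu_k\|>1\}\big]\le C(\varphi+Ke^{-cd}).$$

Jensen's inequality completes the proof. ∎
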